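# Factored Distributionally Robust Policy Evaluation and Learning with Fewer Samples than Context–Action Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization (DRO) protects a contextual bandit policy against separate KL shifts in the contexts and in the rewards. Its existing guarantees need many samples from every context–action pair. We show that this is unnecessary.

Consider $S$ contexts, bounded rewards, fixed KL radii and a finite policy class $\Pi$. Suppose we know a lower bound $\epsilon_\pi$ on the logging probabilities, a lower bound $\underline p$ on the pair probabilities, and a fixed positive lower bound on the reward dual variables. For fixed accuracy, confidence and $|\Pi|$, we show that $O(S/(\epsilon_\pi\log S))$ samples suffice for evaluation and learning. If the context dual variable is also bounded away from zero, then with probability $1-\delta$ our error is at most a constant times

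$$\sqrt{\frac{D}{n\epsilon_\pi}}+\frac{S}{n\epsilon_\pi L}\,e^{-c\sqrt{n\underline pL}},\qquad D=\log\frac{e|\Pi|}{\delta},\quad L=\log\Big(e+\frac SD\Big).$$

We prove a lower bound of the same form at constant confidence, for coverage parameters up to a constant fraction of their largest possible values and small enough bounds on the dual variables. In that range, the two results determine the sample complexity up to constant factors.

## 1 Introduction

A policy learned from logged data may be deployed on a different population, and the outcomes of its actions may also change. Mu et al. [2022] introduced Factored DRO, which gives each of these shifts its own KL ball. For fixed radii and a fixed lower bound on the reward dual variables, their Theorems 2 and 3 bound the evaluation and learning errors by

$$O\left(\frac1{\underline p}\sqrt{\frac{\log n\,\log(S|\mathcal A|/\delta)}{n}}\right),\tag{1}$$

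where $\underline p$ is the probability of the rarest context–action pair.

Their method first estimates the robust reward of every pair. A sharper analysis of this approach can replace $1/\underline p$ by $1/\sqrt{\underline p}$, but it still needs every pair to be well sampled. Importance weighting does not directly help, because a robust reward is a nonlinear function of its pair's reward distribution.

We estimate the policy value without estimating the individual robust rewards accurately. We build per-context statistics that are noisy but have very small bias, and average them. Our contributions are as follows.

- Under the conditions behind (1), with the lower bounds supplied to the algorithm, we improve (1). For a small policy class, our estimator is consistent even when almost all pairs are unobserved.
- When the context dual variable is bounded below, $\underline p$ enters our bound only through a term that decays exponentially in $\sqrt{n\underline pL}$.
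- We prove a matching lower bound in the parameter range of Theorem 3.

The table gives the samples needed for accuracy $\varepsilon$ on balanced problems, with $\epsilon_\pi=1/(2|\mathcal A|)$, $\underline p=1/(4S|\mathcal A|)$, a constant number of policies and constant confidence.

| Result | Samples |
|---|---|
| Mu et al. [2022] | $\tilde O(S^2\lvert\mathcal A\rvert^2/\varepsilon^2)$ |
| Sharper pair-by-pair analysis | $\tilde O(S\lvert\mathcal A\rvert/\varepsilon^2)$ |
| Corollary 1 (both dual variables bounded below by small constants) | $\Theta\big(\lvert\mathcal A\rvert/\varepsilon^2+S\lvert\mathcal A\rvert\log^2(1/\varepsilon)/\log S\big)$ |

## 2 Related Work

**Robust contextual bandits.** Si et al. [2020], Kallus et al. [2022] and Mandal [2026] use a single ambiguity set, which gives a different objective. J. Wang et al. [2025] obtain root-$n$ regret under reward shift alone. They assume nuisance estimates that converge faster than $n^{-1/4}$, which we do not have when most pairs are unobserved.

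Shen et al. [2024] and Luong et al. [2026] study factored optimal transport balls. The latter obtain minimax regret in terms of a single-policy coverage coefficient, which is at least $\sqrt S$ for uniform contexts. Pair-by-pair concentration also underlies KL-robust reinforcement learning [Shi and Chi, 2022]; see Y. Wang et al. [2026] for recent sharp results.

**Estimation on large alphabets.** Our Chebyshev and moment-matching arguments descend from Jiao et al. [2015] and Wu and Yang [2019]. Ma et al. [2021] apply such ideas to off-policy evaluation with a known minimum action probability. For the average treatment effect with $S$ covariate values, Zeng et al. [2024] prove an error lower bound of order $n^{-1/2}+S/(n\log n)$, and Tan and Syrgkanis [2026] attain it.

These works are the closest in technique. Their policy values and treatment effects are linear in the reward distributions, and the difficulty comes from unknown propensities. Our objective has two nested nonlinear layers, and our lower bound holds even for known uniform logging over two actions.

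**Bias reduction.** We expand around a pilot estimate as in Koltchinskii and Li [2023]; see also Chang and Kuchibhotla [2026]. We also borrow telescoping over sample sizes from multilevel Monte Carlo [Blanchet and Glynn, 2015], the idea of incomplete polynomials [Lorentz, 1977], and sparse-grid truncation [Smolyak, 1963].

## 3 Setting

The context set $\mathcal X$ has $S$ elements and the action set $\mathcal A$ is finite. We observe $n$ independent triples with $X\sim p$, $A\sim\pi_0(\cdot|X)$ and $R\sim P_{X,A}$. Rewards are scaled to $[0,1]$. The distributions $p$, $\pi_0$ and $P_{x,a}$ are unknown.

For a distribution $P$ on $[0,1]$ and a radius $\rho>0$, strong duality [Hu and Hong, 2013] gives

$$\mathcal R_\rho(P):=\inf_{D_{kl}(P'\|P)\le\rho}\mathbb E_{P'}[Y]=\sup_{\beta>0}\frac{-\log\mathbb E_P[e^{-\beta Y}]-\rho}{\beta}.\tag{2}$$

The optimal dual variable is $\alpha^*=1/\beta^*$, where $\beta^*$ is the maximizer. We set $\alpha^*=0$ if the supremum is not attained.

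Fix radii $\delta_c,\delta_x>0$ and write $Q(P)=\mathcal R_{\delta_c}(P)$. The factored value of a possibly stochastic policy $\pi$ is defined by

$$Q_{x,a}=Q(P_{x,a}),\qquad v_\pi(x)=\sum_a\pi(a|x)Q_{x,a},\qquad V(\pi)=\mathcal R_{\delta_x}\big(\text{law of }v_\pi(X)\big).$$

The dual variables of the two layers are denoted $\alpha_c^*(x,a)$ and $\alpha_x^*(\pi)$.

**Assumption 1.** There are known numbers $\epsilon_\pi>0$, $\underline p\ge0$ and $\underline\alpha_c>0$ such that, for all $(x,a)$,

$$\pi_0(a|x)\ge\epsilon_\pi,\qquad p_x\pi_0(a|x)\ge\underline p,\qquad\alpha_c^*(x,a)\ge\underline\alpha_c.$$

These are the conditions behind (1), except that we allow $\underline p=0$ and our algorithm uses the three numbers. Constants $c,C>0$ depend only on $(\delta_c,\delta_x,\underline\alpha_c)$ and may change between occurrences. We write

$$N=n\epsilon_\pi,\qquad L=\log(e+S/D),\qquad\Delta_\kappa(D)=\sqrt{\frac DN}+\frac S{NL}\exp\big(-\kappa\sqrt{n\underline pL}\big).$$

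## 4 Policy Evaluation and Learning

### 4.1 Convergence

Our estimator $\hat V$ is given in Appendix A. It is a lower confidence bound, and it needs no knowledge of $\alpha_x^*$.

**Theorem 1 (Convergence of policy evaluation).** *Suppose Assumption 1 holds. Let $\Pi$ be finite, $\delta\in(0,1/2]$, $D\ge\log(e|\Pi|/\delta)$ and $\Delta=\Delta_c(D)$. For every $n$, with probability at least $1-\delta$, all $\pi\in\Pi$ satisfy*

$$0\le V(\pi)-\hat V(\pi)\le\mathcal E(\pi):=C\min\left\{e^{C/\alpha_x^*(\pi)}\Delta,\ \ \frac1{\log(e+1/\Delta)},\ \ \sqrt{\frac{\log(S|\mathcal A|/\delta)}{n\underline p}}\right\}.$$

*On the same event, the lower bound and the third upper bound hold for every policy, including those outside $\Pi$. A term that divides by zero is read as $+\infty$.*

The third term is the pair-by-pair rate. It ensures that our bound is never worse in order than (1). The first two terms are the new content.

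- The first gives error $O(\sqrt{D/N})$, free of $S$ and $\underline p$, when $\alpha_x^*(\pi)$ is bounded below and $n\underline p\ge CL$.
- The second needs no condition on $\alpha_x^*$. For fixed $D$, it tends to zero whenever $N\to\infty$ and $N\log S/S\to\infty$.

**Theorem 2 (Convergence of policy learning).** *In the setting of Theorem 1, let $\pi^*$ and $\hat\pi$ maximize $V$ and $\hat V$ over $\Pi$. With probability at least $1-\delta$, both $V(\pi^*)-V(\hat\pi)$ and $V(\pi^*)-\hat V(\hat\pi)$ lie in $[0,\mathcal E(\pi^*)]$.*

Only the optimal policy's context dual variable enters this bound.

### 4.2 Optimality

**Theorem 3 (Lower bound).** *There are $\alpha_0,S_0,c,C>0$, depending only on $(\delta_c,\delta_x)$, with the following property. Suppose that*

$$\underline\alpha_c\le\alpha_0,\quad S\ge S_0,\quad|\mathcal A|\ge2,\quad\epsilon_\pi\le\frac1{2(|\mathcal A|-1)},\quad\underline p\le\frac{\epsilon_\pi}{2S}.$$

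*For all integers $1\le d\le S$ and $n\ge1$, there is a class $\Pi$ of at most $2^d$ deterministic policies such that every learner with output $\hat\pi\in\Pi$ has*

$$\mathbb P\Big(V(\pi^*)-V(\hat\pi)\ge c\min\{1,\Delta_C(d)\}\Big)\ge\frac14$$

*on some instance that satisfies Assumption 1 and $\min_{\pi\in\Pi}\alpha_x^*(\pi)\ge\alpha_0$.*

The case $|\mathcal A|=2$, $\epsilon_\pi=1/2$ forces uniform logging. Without robustness, importance weighting would then have error $O(\sqrt{d/n})$ for every $S$. The second term of $\Delta$ is therefore a cost of the robust objective.

**Corollary 1 (Sample complexity).** *Take parameters as in Theorem 3 and fix $\underline\alpha_x\in(0,\alpha_0]$. Consider classes with $|\Pi|\le2^d$, and instances satisfying Assumption 1 and $\min_{\pi\in\Pi}\alpha_x^*(\pi)\ge\underline\alpha_x$. Put $\theta=S\underline p/\epsilon_\pi$. For $\varepsilon\le c$, the worst-case number of samples needed to find an $\varepsilon$-optimal member of $\Pi$ with probability $0.9$ is*

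$$\Theta\left(\frac d{\epsilon_\pi\varepsilon^2}+\frac S{\epsilon_\pi\log(e+S/d)}\cdot\frac{\log^2(2+\theta/\varepsilon)}{\theta+\varepsilon}\right).$$

*The same holds for evaluating all of $\Pi$ to accuracy $\varepsilon$ and, with $d=1$, for evaluating one policy. The constants depend only on $(\delta_c,\delta_x,\underline\alpha_c,\underline\alpha_x)$.*

## 5 Discussion and Limitations

Our results concern a new estimator, not the plug-in estimator of Mu et al. We do not track how the constants depend on the radii or on $\underline\alpha_c$, and we make no claim of computational efficiency. Without a lower bound on $\alpha_x^*$, we do not claim optimal dependence on the accuracy. Outside the uniform two-action case, the lower bound uses the fact that $\pi_0$ is unknown.

## A Algorithm

The algorithm uses statistics $T_m[g]$ and $U_\ell[g]$, defined in Lemmas 2 and 3. Each estimates $g(Q_{x,a})$ from the rewards of one pair, for an entire function $g$. Set $U_{1/2}=0$ and $\beta_0=\sqrt{8\delta_x}$. The constants $\eta$ (small) and $C_1,C_2$ (large) are fixed in B.5.

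**Algorithm 1: Debiased Factored DRO**

1. Draw $n_1\sim\mathrm{Poi}(n/4)$. If $n_1>n/2$ or $n<C\log(1/\delta)$, return $\hat V\equiv0$. Otherwise bin the first $n_1$ observations by pair. Let $\hat p$ be the empirical context distribution of the last $\lceil n/2\rceil$ observations.

2. Set $\lambda_0=n\underline p/4$. Set $h=\lfloor\eta L\rfloor$ if $\lambda_0\le L$, and $h=0$ otherwise.

3. For $\pi\in\Pi$, $\beta\in\mathbb C$ and each $x$, put $g_a(y)=e^{-\beta\pi(a|x)y}-1$. From the rewards of $(x,a)$, form the formal series
$$U^a(z)=\sum_{i\ge0}z^{2^i-1}\big(U_{2^i}[g_a]-U_{2^{i-1}}[g_a]\big).$$
Let $\hat F_x$ be the sum of the coefficients of degree at most $h$ in $\prod_a(1+U^a(z))$. Set $\hat Z_\pi(\beta)=\sum_x\hat p_x\hat F_x$.

4. With $w_\beta=e^{C_1(1+\beta)}\Delta$, set
$$\hat V_1(\pi)=\sup_{\beta\ge\beta_0}\frac{-\log\max\{\operatorname{Re}\hat Z_\pi(\beta)+w_\beta,\ e^{-\beta}\}-\delta_x}{\beta}.$$

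5. Let $\tilde Q_{x,a}$ be $\operatorname{Re}U_1[\mathrm{id}]$, clipped to $[0,1]$. Let $\hat V_2(\pi)$ be the factored value computed from $(\hat p,\tilde Q)$, minus $C_2\zeta$, where $\zeta=\sqrt{\log(S|\mathcal A|/\delta)/(n\underline p)}$.

6. Return $\hat V=\max\{0,\hat V_1,\hat V_2\}$, omitting $\hat V_1$ for policies outside $\Pi$.

## B Proofs

### B.1 Results From Prior Work

**The dual problem.** Let $\Lambda(\beta)=\log\mathbb E_Pe^{-\beta Y}$, and let $P^\beta$ be the tilt of $P$ proportional to $e^{-\beta y}$. Direct differentiation gives

$$K(\beta):=\beta\Lambda'(\beta)-\Lambda(\beta)=D_{kl}(P^\beta\|P),\qquad K'(\beta)=\beta\operatorname{Var}_{P^\beta}(Y)\in[0,\beta/4].$$

The objective in (2) has derivative $(\rho-K(\beta))/\beta^2$. Thus $\beta^*$ is the unique root of $K=\rho$ when one exists, and $\beta^*\ge\sqrt{8\rho}$. In that case $P^{\beta^*}$ is the worst-case distribution and $\mathcal R_\rho(P)=-\Lambda'(\beta^*)$. A root exists for every atomless $P$, since then $K(\beta)\to\infty$.

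**Cauchy estimates and polarization** [Mujica, 1986]. Let $f$ be holomorphic and bounded by $B$ on a ball of radius $r$ about $\tilde\mu$ in a complex Banach space. Then $f(\tilde\mu+u)=\sum_{j\ge0}f_j(u,\dots,u)$ for $\|u\|<r$. The symmetric $j$-linear forms $f_j$ depend linearly on $f$ and have norm at most $B(e/r)^j$.

**Markov's and Bernstein's polynomial inequalities** [DeVore and Lorentz, 1993]. If $H$ has degree at most $\ell$ and $|H|\le1$ on $[0,b]$, then

$$|H'|\le2\ell^2/b\ \text{ on }[0,b],\qquad|H(y)|\le(3+4|y|/b)^\ell\ \text{ for }y\in\mathbb C.\tag{3}$$

**Concentration** [Vershynin, 2018]. Let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ be the sub-exponential and sub-Gaussian norms. For independent centered $Y_1,\dots,Y_k$ and $q\ge2$, the norm $\|\sum_iY_i\|_q$ is at most a universal constant times each of

$$\sqrt{q\textstyle\sum_i\|Y_i\|_{\psi_2}^2},\qquad(\sqrt{kq}+q)\max_i\|Y_i\|_{\psi_1},\qquad\sqrt{q\textstyle\sum_i\mathbb E|Y_i|^2}+q\max_i\|Y_i\|_\infty.\tag{4}$$

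The indicator of an event of probability at most $e^{-t}$ has $\psi_1$ norm at most $1/t$ and $\psi_2$ norm at most $1/\sqrt t$. For $m\sim\mathrm{Poi}(\lambda)$,

$$\mathbb P(m<k)\le2^k\,\mathbb E2^{-m}=2^ke^{-\lambda/2}.\tag{5}$$

### B.2 Exponentially Small Bias for One Pair

Let $\mathcal P$ be the set of distributions on $[0,1]$ with $\beta^*\le\bar\beta:=1/\underline\alpha_c$ at radius $\delta_c$. Work in the complex sequence space $\ell^2$. Put $\phi(y)=((y/2)^j)_{j\ge1}$, so that $\|\phi(y)\|\le1$, and put $\mu_P=\mathbb E_P\phi(Y)$.

**Lemma 1 (Analytic extension of the robust reward).** *There are constants $r\in(0,1]$ and $M\ge1$ with the following property. For each $P\in\mathcal P$, there is a holomorphic function $q_P$ on the ball of radius $r$ about $\mu_P$ such that $|q_P|\le M$, and $q_P(\mu_{P'})=Q(P')$ whenever $\mu_{P'}$ lies in the ball.*

*Proof.* Define $G_\mu(t)=1+\sum_{j\ge1}(-2t)^j\mu_j/j!$. Then $G_{\mu_P}(t)=\mathbb E_Pe^{-tY}$ and $|G_\mu(t)-G_{\mu'}(t)|\le e^{2|t|}\|\mu-\mu'\|$.

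Let $t_*=\beta^*(P)$. On the disc $|t-t_*|\le1/2$ we have $\operatorname{Re}G_{\mu_P}\ge e^{-\bar\beta-1/2}\cos(1/2)$. So for small $r$, the principal logarithm $\Lambda_\mu=\log G_\mu$ is jointly holomorphic and bounded there, and $|\Lambda_\mu-\Lambda_{\mu_P}|\le Cr$. Put $K_\mu=t\Lambda_\mu'-\Lambda_\mu$ and $K=K_{\mu_P}$. On $|t-t_*|\le1/4$, Cauchy's estimates give

$$|K_\mu-K|\le Cr,\qquad|K''|\le C,\qquad|\Lambda_\mu'|\le C.$$

For $0\le s\le t_*$ we have $dP^s/dP^{t_*}\le e^{\bar\beta}$, and hence $\operatorname{Var}_{P^s}Y\le e^{\bar\beta}\operatorname{Var}_{P^{t_*}}Y$. Therefore

$$\delta_c=\int_0^{t_*}s\operatorname{Var}_{P^s}(Y)\,ds\le\bar\beta e^{\bar\beta}K'(t_*),$$

so $K'(t_*)\ge c$.

Choose a small constant $s_0<\min\{1/4,\sqrt{8\delta_c}\}$, and then a small $r$. On the circle $|t-t_*|=s_0$,

$$|K_\mu(t)-\delta_c-K'(t_*)(t-t_*)|\le Cr+Cs_0^2<K'(t_*)s_0.$$

By Rouché's theorem, $K_\mu-\delta_c$ has exactly one zero $t(\mu)$ inside the circle. This zero is simple, so it is holomorphic in $\mu$. Set $q_P(\mu)=-\Lambda_\mu'(t(\mu))$.

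If $\mu=\mu_{P'}$, conjugate symmetry and uniqueness make $t(\mu)$ real. It is positive, so it equals $\beta^*(P')$, and $q_P(\mu)=Q(P')$. □

For an entire function $g$, write $\|g\|=\max_{|y|\le M}|g(y)|$.

**Lemma 2 (Fixed sample size).** *There are statistics $T_m[g]$ of $m$ independent draws from $P\in\mathcal P$, linear in $g$ and with $T_0=0$, such that*

$$|T_m[g]|\le2\|g\|,\qquad|\mathbb ET_m[g]-g(Q(P))|\le C\|g\|e^{-cm},\qquad\|T_m[g]-g(Q(P))\|_{\psi_2}\le\frac{C\|g\|}{\sqrt{m+1}}.$$

*Proof.* By linearity, take $\|g\|=1$. Set $T_m=0$ for $m$ below a large constant $m_0$. For larger $m$, split the sample into two halves and write $\mu=\mu_P$.

*Construction.* The set $\{\mu_{P'}:P'\in\mathcal P\}$ is totally bounded, so it contains a finite $m^{-1/2}$-net. Let $\tilde\mu=\mu_{\tilde P}$ be the net point nearest to the mean $\bar\mu$ of $\phi$ over the first half. Then

$$\xi_0:=\|\tilde\mu-\mu\|\le2\|\bar\mu-\mu\|+m^{-1/2}.$$

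Expand $f=g\circ q_{\tilde P}$ about $\tilde\mu$. With $\omega=r/(2e)$, its forms satisfy $\|f_j\|\le(2\omega)^{-j}$.

Let $k=\lfloor c_1m\rfloor$ for a small constant $c_1$. For each $1\le j\le k$, take $j$ disjoint blocks of the largest possible equal size from the second half. Let $\mu^{j,1},\dots,\mu^{j,j}$ be their means of $\phi$. Define

$$Y_0=f(\tilde\mu),\qquad Y_j=f_j(\mu^{j,1}-\tilde\mu,\dots,\mu^{j,j}-\tilde\mu),\qquad W_j=\frac1j\sum_i\|\mu^{j,i}-\tilde\mu\|,$$

$$T_m[g]=\mathbf 1\{W_j\le\omega\text{ for all }1\le j\le k\}\sum_{j=0}^kY_j.$$

The indicator does not depend on $g$, so $T_m$ is linear. The AM–GM inequality gives $|Y_j|\le(W_j/2\omega)^j$, and hence $|T_m|\le2$.

*A good event.* Put $\xi_j=j^{-1}\sum_i\|\mu^{j,i}-\mu\|$, so that $W_j\le\xi_0+\xi_j$. The mean of $\xi_j$ is at most $C\sqrt{j/m}$, and changing one observation changes it by at most $C/m$. McDiarmid's inequality, applied also to $\|\bar\mu-\mu\|$, gives

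$$\mathbb P\big(\xi_j>C\sqrt{(j+1)/m}+t\big)\le e^{-cmt^2},\qquad0\le j\le k.\tag{6}$$

Let $G=\{\xi_j\le\omega/2\text{ for all }0\le j\le k\}$. For small $c_1$ and large $m_0$, we get $\mathbb P(G^c)\le e^{-c_2m}$, where $c_2$ does not depend on $c_1$. On $G$ the indicator equals one.

*Bias.* Given the first half, $\sum_jY_j$ is unbiased for the degree-$k$ Taylor polynomial of $f$ evaluated at $\mu$. When $\xi_0\le\omega/2$, this polynomial is within $2^{-k}$ of $f(\mu)=g(Q(P))$. Also $|\sum_jY_j|\le2\omega^{-k}$ always, because $W_j\le2$. The bias is thus at most $2^{-k}+C\omega^{-k}e^{-c_2m}$. This is at most $Ce^{-cm}$ for small $c_1$.

*Fluctuation.* On $G$ we have $|Y_0-f(\mu)|\le C\xi_0$ and $|Y_j|\le2^{-j}W_j/\omega$. Hence, always,

$$|T_m-g(Q(P))|\le C\Big(\sum_{j=0}^k2^{-j}\xi_j+\mathbf 1_{G^c}\Big).$$

By (6), the right side has $\psi_2$ norm at most $C/\sqrt m$. □

### B.3 Pairs That Are Rarely Observed

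Now suppose the number of draws is $m\sim\mathrm{Poi}(\lambda)$. Here $\lambda>0$ is unknown, and a lower bound $\lambda_0\in[0,\lambda]$ is known. Abbreviate $Q=Q(P)$ and set $U_1[g]=T_m[g]$.

Apply Lemma 2 conditionally on $m$. For the second bound below, split according to whether $m<\lambda/2$ and use (5). This gives

$$|\mathbb EU_1[g]-g(Q)|\le C\|g\|e^{-c\lambda},\qquad\|U_1[g]-g(Q)\|_{\psi_2}\le C\|g\|/\sqrt\lambda.\tag{7}$$

**Lemma 3 (Extrapolation in the sample size).** *For each integer $\ell\ge1$ there is a statistic $U_\ell[g]$, linear in $g$, such that:*

*(a) $|U_\ell[g]|\le C^\ell\|g\|$, and $U_\ell=U_1$ whenever $m\ge2\ell$;*

*(b) $|\mathbb EU_\ell[g]-g(Q)|\le C\|g\|\,e^{-c\sqrt{\lambda_0\ell}}(1+\lambda\ell)^{-2}$;*

*(c) $|\mathbb EU_\ell[g]|\le C\|g\|\lambda\ell$.*

*Proof.* Take $\|g\|=1$. For $\ell=1$, use (7) and $\mathbb P(m\ge1)\le\lambda$. Now let $\ell\ge2$.

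*Polynomials.* Put $b=16\ell$ and $k_0=\lfloor\sqrt{\lambda_0\ell}/32\rfloor$. For $k\ge1$, set $s=2\max\{k,k_0,2\}$ and $t=\lfloor\ell/s\rfloor+1$. The Fejér kernel defines a polynomial $\Phi$ of degree $t-1$ by

$$\Phi(b\sin^2\vartheta)=\Big(\frac{\sin t\vartheta}{t\sin\vartheta}\Big)^2.$$

It satisfies $\Phi(0)=1$ and $0\le\Phi(y)\le\min\{1,16s^2/(y\ell)\}$ on $(0,b]$. Define

$$H_k=\sum_{i<k}\binom si(1-\Phi)^i\Phi^{s-i}.$$

This polynomial has degree at most $\ell$, and $H_k(y)=1+O(y^k)$ at zero. If $k>\ell$, then $H_k\equiv1$. On $(0,b]$ it is a binomial probability, and $s-i\ge s/2$ in every term. Therefore

$$0\le H_k(y)\le\min\big\{1,\ (64s^2/(y\ell))^{s/2}\big\}.\tag{8}$$

*The statistic.* Let $u_k(j)$ be the $j$th derivative at zero of $H_k(y)\sum_{i<k}y^i/i!$. Then $u_k(j)=1$ for $j<k$, and $\mathbb Eu_k(m)=H_k(\lambda)\mathbb P(m<k)$. Computing $T_k$ from the first $k$ draws, define

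$$U_\ell=\sum_{k=1}^m(1-u_k(m))(T_k-T_{k-1}).$$

*Part (a).* If $k>\ell$, then $u_k(j)=0$ for $j\ge k$. If $k\le\ell$, then $u_k(j)=0$ for $j\ge2\ell$. So the sum telescopes to $T_m$ when $m\ge2\ell$. For $k\le\ell$ and $j<2\ell$, Cauchy's estimate on $|y|=2\ell$ and (3) give $|u_k(j)|\le j!(2\ell)^{-j}C^\ell\le C^\ell$. This proves (a).

*Part (b).* Let $e_k=\mathbb ET_k-\mathbb ET_{k-1}$, computed at fixed sample sizes. By Lemma 2, $\sum_ke_k=g(Q)$ and $|e_k|\le C\varrho^k$ for a constant $\varrho<1$. Conditioning on $m$ gives

$$\mathbb EU_\ell=\sum_{k\ge1}e_k\big(1-H_k(\lambda)\mathbb P(m<k)\big).\tag{9}$$

It remains to bound $\Sigma=\sum_k\varrho^k|H_k(\lambda)|\,\mathbb P(m<k)$. There are three cases.

- Suppose $\lambda\ell\le1$. Then $\Sigma\le C$ by (8), which suffices.

- Suppose $\lambda\ell>1$ and $\lambda\le b$. Since $s\ge4$, (8) gives $H_k(\lambda)\le Cs^4/(\lambda\ell)^2$. If $k_0\ge2$ and $k\le k_0$, then $64s^2/(\lambda\ell)\le1/4$, and we gain a further factor $4^{2-k_0}$. Thus
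$$\Sigma\le\frac C{(\lambda\ell)^2}\Big((1+k_0)^44^{-k_0}+\sum_{k>k_0}k^4\varrho^k\Big)\le\frac{Ce^{-ck_0}}{(\lambda\ell)^2}.$$

- Suppose $\lambda>b$. For $k\le\ell$, (3) and (5) give $|H_k(\lambda)|\mathbb P(m<k)\le6^\ell e^{\lambda/12-\lambda/2}\le e^{-\lambda/4}$. The terms with $k>\ell$ sum to at most $C\,\mathbb E\varrho^m=Ce^{-(1-\varrho)\lambda}$. Since $\lambda\ge\sqrt{\lambda\ell}$, we obtain $\Sigma\le Ce^{-c\sqrt{\lambda\ell}}$, which implies (b).

*Part (c).* If $\lambda\ell\ge1$, use (b). Otherwise (3) gives

$$0\le1-H_k(\lambda)\mathbb P(m<k)\le1-H_k(\lambda)+\mathbb P(m\ge1)\le2\lambda\ell.$$

Insert this in (9). □

### B.4 Combining the Actions of One Context

We first analyze an ideal experiment in which the $n_1$ binned observations are always available and are independent of $\hat p$. The pairs then have independent samples, of sizes $m_{x,a}\sim\mathrm{Poi}(\lambda_{x,a})$ with $\lambda_{x,a}=np_x\pi_0(a|x)/4$. Contexts with $p_x=0$ play no role and are dropped. Put

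$$\lambda_x=\min_a\lambda_{x,a}\ge\max\{\lambda_0,Np_x/4\}.$$

Fix $\pi$ and $\beta\in\mathbb C$. The symbol $\Gamma$ denotes a factor $e^{C(1+|\beta|)}$, where $C$ may change. Define

$$F_x=e^{-\beta v_\pi(x)},\qquad F_x^0=\prod_a(1+U_1[g_a]),\qquad I_x=\sum_a\pi(a|x)\mathbf 1\{m_{x,a}<2h+2\}.$$

Note that $\hat F_x=F_x^0$ when $h=0$.

**Lemma 4 (Bias and fluctuation for one context).** *For every integer $h\ge0$:*

*(a) $|\mathbb EF_x^0-F_x|\le\Gamma e^{-c\lambda_x}$ and $\|F_x^0-F_x\|_{\psi_2}\le\Gamma/\sqrt{\lambda_x}$, and $|F_x^0|\le\Gamma$;*

*(b) $|\mathbb E\hat F_x-F_x|\le\Gamma e^{-c\sqrt{\lambda_0h}}/(1+\lambda_xh)$;*

*(c) $|\hat F_x-F_x^0|\le\Gamma e^{Ch}I_x$ and $\|I_x\|_{\psi_1}\le C(h+1)/\lambda_x$.*

*Proof.* Let $\gamma_a=\|g_a\|\le e^{M|\beta|\pi(a|x)}-1$. By convexity and Bernoulli's inequality, for any constant $C\ge1$,

$$\gamma_a\le\pi(a|x)e^{M|\beta|},\qquad\prod_a(1+C\gamma_a)\le e^{CM|\beta|}.\tag{10}$$

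These bounds do not involve the number of actions.

*Part (a).* We have $F_x=\prod_a(1+g_a(Q_{x,a}))$. The actions are independent, so $\mathbb EF_x^0=\prod_a(1+\mathbb EU_1[g_a])$. Compare the products one factor at a time and use (7) and (10).

*Part (b).* Let $c$ be the constant in Lemma 3(b), and define

$$w(j)=(1+\lambda_xj)\,e^{(c/2)\sqrt{\lambda_0j}}.$$

This weight is nondecreasing, with $w(0)=1$ and $w(i+j)\le w(i)w(j)$. Hence the norm $\|\sum_jc_jz^j\|_w=\sum_j|c_j|w(j)$ is submultiplicative.

The constant term of $\mathbb EU^a(z)$ has modulus at most $2\gamma_a$. For $\ell=2^i\ge2$, Lemma 3(b) and (c) give

$$w(\ell-1)\,\big|\mathbb EU_\ell[g_a]-\mathbb EU_{\ell/2}[g_a]\big|\le C\gamma_a\min\{\lambda_{x,a}\ell,\ (\lambda_{x,a}\ell)^{-1}\}.$$

Summing over dyadic $\ell$ gives $\|\mathbb EU^a\|_w\le C\gamma_a$. By (10), the series $\prod_a(1+\mathbb EU^a(z))$ has norm at most $\Gamma$.

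Its coefficients sum to $F_x$, because $\mathbb EU_\ell[g_a]\to g_a(Q_{x,a})$. By independence, those of degree at most $h$ sum to $\mathbb E\hat F_x$. The remaining coefficients contribute at most $\Gamma/w(h)$.

*Part (c).* Discard the terms of $U^a$ of degree above $h$, and write what remains as $U_1[g_a]+\tilde U^a(z)$. Now use the submultiplicative norm $\sum_j|c_j|z_0^j$, for a small constant $z_0\in(0,1)$. By Lemma 3(a), $\tilde U^a$ has norm at most $C\gamma_a\mathbf 1\{m_{x,a}<2h+2\}$.

Comparing factors and using (10), the polynomial $\prod_a(1+U_1[g_a]+\tilde U^a)-F_x^0$ has norm at most $\Gamma I_x$. Its coefficients of degree at most $h$ therefore sum to at most $z_0^{-h}\Gamma I_x$ in modulus.

Finally, if $\lambda_x\ge8(h+1)$, then (5) shows that each event in $I_x$ has probability at most $e^{-\lambda_x/4}$. Otherwise use $I_x\le1$. Either way the $\psi_1$ bound follows. □

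### B.5 Proofs of Theorems 1 and 2

Let $Z_\pi(\beta)=\sum_xp_xe^{-\beta v_\pi(x)}$.

**Lemma 5 (Uniform convergence of the dual objective).** *In the ideal experiment, for suitable $\eta$ and $C_1$, with probability at least $1-\delta/4$,*

$$|\hat Z_\pi(\beta)-Z_\pi(\beta)|\le e^{C_1(1+\beta)}\Delta\qquad\text{for all }\pi\in\Pi\text{ and }\beta\ge0.$$

*Proof.* Fix $\pi$ and $\beta\in\mathbb C$. Put $q=2D$ and $W_x=\hat F_x-F_x^0$. Then $\hat Z_\pi-Z_\pi$ is the sum of three terms:

$$\begin{aligned}
\mathrm{I}&=\sum_xp_x(\mathbb E\hat F_x-F_x),\\
\mathrm{II}&=\sum_xp_x(F_x^0-\mathbb EF_x^0)+\sum_x(\hat p_x-p_x)F_x^0,\\
\mathrm{III}&=\sum_xp_x(W_x-\mathbb EW_x)+\sum_x(\hat p_x-p_x)W_x.
\end{aligned}$$

*Term II.* We have $\sum_xp_x^2/\lambda_x\le4/N$. Apply the first bound in (4) to the first sum, and to the second sum conditionally on the binned data. Lemma 4(a) gives $\|\mathrm{II}\|_q\le\Gamma\sqrt{D/N}$.

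*Term III.* This vanishes if $h=0$, so let $h\ge1$. By Lemma 4(c), $\|p_xW_x\|_{\psi_1}\le\Gamma e^{Ch}/N$. The second bound in (4) controls the first sum by $\Gamma e^{Ch}(\sqrt{Sq}+q)/N$. It also gives

$$\Big\|\sum_xp_xI_x\Big\|_q\le C(h+1)(S+q)/N.$$

Given the binned data, the second sum is an average of at least $n/2$ independent centered variables. They are bounded by $\Gamma e^{Ch}$ and have variance at most $\Gamma e^{Ch}\sum_xp_xI_x$. The third bound in (4) and $n\ge N$ now yield

$$\|\mathrm{III}\|_q\le\Gamma e^{Ch}(\sqrt{Sq}+q)/N.$$

Choose $\eta\le1/4$ so small that $e^{Ch}\le e^{L/8}$ in this bound. Since $h\ge1$, we have $L\ge4$, and hence $D/S\le e^{-L/2}$. We also have $\lambda_0\le L$. Therefore

$$\|\mathrm{III}\|_q\le\Gamma\frac SNe^{-L/8}\le\Gamma\frac S{NL}e^{-\sqrt{\lambda_0L}/16}.$$

*Term I.* If $h\ge1$, then $h\ge\eta L/2$. Lemma 4(b) and $p_x/\lambda_x\le4/N$ give

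$$|\mathrm I|\le\Gamma\frac S{NL}e^{-c\sqrt{\lambda_0L}}.$$

If $h=0$, Lemma 4(a) gives $|\mathrm I|\le\Gamma\sum_xp_xe^{-c\lambda_x}\le\Gamma(S/N)e^{-c\lambda_0/2}$. In this case either $\lambda_0>L$, or $\lambda_0\le L<1/\eta$. In both situations the preceding display holds after adjusting constants.

*Uniformity.* We have shown that $\|\hat Z_\pi(\beta)-Z_\pi(\beta)\|_q\le\Gamma\Delta$ for every complex $\beta$. The difference is entire in $\beta$, because each $U_\ell$ is a bounded linear functional of $g$.

For an integer $j\ge1$, Cauchy's formula bounds its supremum over $|\beta|\le j$ by twice its average modulus on $|\beta|=2j$. By Minkowski's inequality, this supremum has $L^q$ norm at most $e^{Cj}\Delta$. It therefore exceeds $e^{(C+1)j}\Delta$ with probability at most $e^{-jq}$. A union bound completes the proof, since $|\Pi|\sum_{j\ge1}e^{-2jD}\le\delta/4$. □

**Proof of Theorem 1.** If $n<C\log(1/\delta)$, the three upper bounds are at least one for a large enough constant, so $\hat V=0$ suffices. Otherwise $\mathbb P(n_1>n/2)\le e^{-cn}\le\delta/4$. Outside this event, the algorithm coincides with the ideal experiment.

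*First bound.* Let $J_\pi(\beta)=(-\log Z_\pi(\beta)-\delta_x)/\beta$, so that $V(\pi)=\sup_{\beta\ge\beta_0}J_\pi(\beta)$. On the event of Lemma 5, the maximum in Step 4 lies between $Z_\pi$ and $Z_\pi+2w_\beta$. Since $Z_\pi\ge e^{-\beta}$,

$$J_\pi(\beta)-e^{C(1+\beta)}\Delta\le\hat V_1(\pi)\le V(\pi)\qquad\text{for all }\beta\ge\beta_0.\tag{11}$$

Taking $\beta=1/\alpha_x^*(\pi)$ proves the first bound.

*Second bound.* Fix $B\ge\beta_0$. Because $J_\pi'(\beta)\le\delta_x/\beta^2$, restricting the supremum to $\beta\le B$ loses at most $\delta_x/B$. Thus (11) gives

$$V(\pi)-\hat V_1(\pi)\le\delta_x/B+e^{C(1+B)}\Delta.$$

If $\Delta$ is below a small constant, take $B=\log(1/\Delta)/(2C)$. Otherwise the second bound is trivial, since $\hat V\ge0$.

*Third bound.* If $\zeta$ exceeds a small constant, take $C_2$ large enough that $\hat V_2\le0$; the bound is then trivial. Otherwise use (7), the multiplicative Chernoff bound and a union bound. With probability at least $1-\delta/2$,

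$$\max_{x,a}|\tilde Q_{x,a}-Q_{x,a}|\le C\zeta,\qquad\max_x|\log(\hat p_x/p_x)|\le C\zeta.$$

For every policy and every $\beta\ge\beta_0$, the empirical and true dual objectives then differ by at most $C\zeta(1+1/\beta_0)$. Choosing $C_2$ large gives $0\le V-\hat V_2\le2C_2\zeta$ for all policies.

Each of $0,\hat V_1,\hat V_2$ is at most $V$, so their maximum satisfies all three bounds. □

**Proof of Theorem 2.** On the event of Theorem 1,

$$V(\pi^*)\ge V(\hat\pi)\ge\hat V(\hat\pi)\ge\hat V(\pi^*)\ge V(\pi^*)-\mathcal E(\pi^*).\qquad\square$$

### B.6 Proof of Theorem 3

Constants in this subsection depend only on $(\delta_c,\delta_x)$. We describe a common framework, and then give one construction for each term of $\Delta$.

**Reward distributions.** Let $Y$ have density $2\sin^2(\pi y)$ on $[0,1]$, and let $q_Y$ be its robust reward. Let $P_1$ and $P_2$ be the distributions of $\frac12+\frac12(Y-q_Y)$ and $\frac12+\frac14(Y-q_Y)$. Both have robust reward $q_+:=1/2$, and their dual maximizers differ by a factor of two.

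By (2), $\mathbb E_{P_i}e^{-\beta Y}\ge e^{-\delta_c-\beta/2}$, with equality only at the maximizer for $P_i$. For $P_0=(P_1+P_2)/2$, the inequality is therefore strict at every $\beta$. Since $P_0$ is atomless, its supremum is attained, and

$$q_-:=Q(P_0)<q_+.$$

For $t\in[0,1/4]$, let $P_{2,t}$ be $P_2$ shifted down by $t$. It has robust reward $q_+-t$ and the same dual variable as $P_2$. The square root of its density is Lipschitz, so the squared Hellinger distance between $P_{2,t}$ and $P_{2,t'}$ is at most $C(t-t')^2$. All these distributions have dual variable at least some $\alpha_0>0$.

**Contexts.** Put $n'=200n$, $\tau=e^{-2\delta_x}/8$ and $S_0=1/\tau$. We specify an instance by Poisson intensities, which are normalized to give $p$ and $\pi_0$. There are three kinds of context.

- One *low* context has intensity $\tau n'$, uniform logging and reward distribution $P_0$.
- At most $\tau S$ *hard* contexts have robust rewards in $[q_-,q_+]$. Each has intensity at least $2n'\underline p/\epsilon_\pi$.
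- The remaining *high* contexts share intensity $n'$ equally, with uniform logging and reward distribution $P_1$.

In a hard context, action 1 gets a share of the intensity between $\epsilon_\pi$ and $1/2$. The rest is split evenly among the other actions, which have a common reward distribution. We refer to them together as action 2.

Call the instance *valid* if the total hard intensity is at most $\tau n'$. A valid instance has total intensity at most $2n'$. It then has $p_x\ge\underline p/\epsilon_\pi$ and $\pi_0\ge\epsilon_\pi$ everywhere, so it satisfies Assumption 1.

**The context layer.** In a valid instance, every $v_\pi(X)$ has mass at least $\tau/2$ at $q_-$ and at most $2\tau$ below $q_+$. For a large constant $\beta_1$, its tilt at $\beta_1$ has mass at most $(2/\tau)e^{-\beta_1(q_+-q_-)}\le1/2$ at $q_+$. Data processing gives

$$K(\beta_1)\ge\tfrac12\log\tfrac1{2\tau}-\log2=\delta_x.$$

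Thus $\alpha_x^*(\pi)\ge1/\beta_1$, and we decrease $\alpha_0$ to at most this value.

If $v_\pi(X)$ stochastically dominates $v_{\pi'}(X)$, then

$$V(\pi)-V(\pi')\ge e^{-\beta_1}\,\mathbb E[v_\pi(X)-v_{\pi'}(X)].\tag{12}$$

To see this, couple the two variables monotonically. The worst-case tilt for $v_\pi(X)$ has density at least $e^{-\beta_1}$, and it induces a feasible distribution for $v_{\pi'}(X)$.

**Reduction to testing.** Divide the hard contexts into $d'\le d$ blocks. Let $\Pi$ consist of the policies that play action 1 or action 2 constantly on each block, and action 1 elsewhere. Generate the blocks independently, each with its own uniform sign $\sigma$.

A block's *advantage* is the sum over its contexts of intensity times $Q_{x,1}-Q_{x,2}$. Each construction will have the following properties, for some $G>0$.

1. The distributions of a block's Poisson data under $\sigma=\pm1$ are within $1/50$ in total variation.
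2. With probability at least $0.99$, a block's advantage times $\sigma$ is at least $G$.
3. The instance is valid with probability at least $0.99$.
4. The policy that follows the signs of the advantages stochastically dominates every member of $\Pi$.

Give the learner the first $n$ Poisson points in random order. There are at least $n$ points with probability at least $0.99$, and in that case they form an i.i.d. sample from the instance. If there are fewer, let the learner output a fixed policy.

By property 1, the learner's action on a block disagrees with $\sigma$ with probability at least $0.49$. So the expected fraction of blocks on which it disagrees and the event in property 2 holds is at least $0.48$. This fraction is at least $1/5$ with probability at least $0.35$.

Remove the two events of probability $0.01$, apply (12), and average over instances. Some valid instance then has

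$$\mathbb P\big(V(\pi^*)-V(\hat\pi)\ge c\,d'G/n\big)\ge1/4.\tag{13}$$

**First construction.** Use $d'=\min\{d,\lfloor\tau S\rfloor\}\ge cd$ blocks, each a single context with intensity $\tau n'/d'\ge n'/S$. Action 1 has share $\epsilon_\pi$ and distribution $P_{2,t-\sigma t}$. Action 2 has distribution $P_{2,t}$.

Take $t=c\min\{1,\sqrt{d'/N}\}$ with $c$ small. All robust rewards then lie in $[q_-,q_+]$. The squared Hellinger distance for a block is at most $CNt^2/d'$, which gives property 1. Properties 2–4 hold surely with $G=t\tau n'/d'$. By (13), the regret is at least

$$c\min\{1,\sqrt{d/N}\}.\tag{14}$$

**Second construction.** Use $d$ blocks of $B=\lfloor\tau S/(200d)\rfloor$ contexts each. Set

$$k=\lceil\log_2(50B)\rceil,\qquad b=k/24,\qquad\lambda_1=\max\{1/k,\ 400n\underline p\}.$$

Assume for now that $S/d$ exceeds a large constant, that $N\ge S/k$, and that $\lambda_1\le10^{-4}k$. Then $k\asymp L=\log(e+S/d)$.

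*A signed measure.* Let $\lambda_1=y_0<\dots<y_k=b$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[\lambda_1,b]$. Let $l_i$ be the values at zero of their Lagrange basis polynomials. These alternate in sign, so $\Omega=\sum_i|l_i|$ is the modulus of that Chebyshev polynomial at zero. Hence

$$\Omega\le\left(\frac{1+\sqrt{\lambda_1/b}}{1-\sqrt{\lambda_1/b}}\right)^k\le e^{15\sqrt{\lambda_1k}}.$$

Let $\nu$ put mass $\lambda_1l_i/(\Omega y_i)$ at $y_i$. Then $|\nu|$ has total mass at most one, and $\int y\,d|\nu|=\lambda_1$. Exactness of interpolation gives

$$\int y^j\,d\nu=0\quad(2\le j\le k+1),\qquad\int y\,d\nu=\frac{\lambda_1}\Omega,\qquad\int d\nu=\frac{\lambda_1}\Omega\sum_i\frac1{y_i}\ge\frac1\Omega.\tag{15}$$

The last identity holds because the interpolant of $1/y$ is $(1-\prod_i(1-y/y_i))/y$. Complete $|\nu|$ to a probability measure $\bar\nu$ by adding mass at $\lambda_1$. Then $\int y\,d\bar\nu\le2\lambda_1$.

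*The prior.* Independently for each context in a block, draw $(\lambda,s)$ with $s\in\{\pm1\}$ from $\frac12(\bar\nu+\sigma s\nu)(d\lambda)$. Also draw an independent uniform sign $s'$.

- Action 1 has intensity $\lambda$. Its reward distribution is $P_0$ if $s=-1$, and is chosen uniformly from $\{P_1,P_2\}$ if $s=1$.
- Action 2 has intensity $\lambda+\lambda_1(1/\epsilon_\pi-2)$. Its reward distribution is $P_0$ if $s'=-1$, and $P_1$ if $s'=1$.

The context's intensity is $m(\lambda)=2\lambda+\lambda_1(1/\epsilon_\pi-2)$. It lies between $m_0:=\lambda_1/\epsilon_\pi$ and $\lambda/\epsilon_\pi$. So the requirements on intensities and shares hold.

*Properties 3 and 4.* The expected total hard intensity is at most $2dBm_0\le\tau Sm_0/100$. We have $Sm_0\le n'$, because $N\ge S/k$ and $\underline p\le\epsilon_\pi/(2S)$. Markov's inequality gives property 3. Property 4 holds because $v_\pi$ takes only the values $q_-$ and $q_+$ for $\pi\in\Pi$.

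*Property 1.* Condition on $s'$. Remove the part of action 2's data with constant intensity $\lambda_1(1/\epsilon_\pi-2)$, which carries no information about $\sigma$. What remains is $j\sim\mathrm{Poi}(2\lambda)$ points, each assigned to one of the two actions with equal probability.

Given $j$ and $s$, their distribution does not depend on $\lambda$. If $j\le1$, it does not depend on $s$ either, because $P_0=(P_1+P_2)/2$. Expanding the exponential and using (15), the total variation for one context is at most

$$\sum_{j\ge2}\left|\int e^{-2y}\frac{(2y)^j}{j!}\,d\nu\right|\le\sum_{u\ge k+2}\frac{(4b)^u}{u!}\le2^{-k}.$$

For a block it is at most $B2^{-k}\le1/50$.

*Property 2.* One context contributes $m(\lambda)(q_+-q_-)(s-s')/2$ to the advantage. By (15), the mean of $\sigma$ times this contribution is

$$\frac{q_+-q_-}2\int m\,d\nu\ge\frac{(q_+-q_-)m_0}{2\Omega}.$$

Its second moment is at most $2m_0^2b/\lambda_1\le m_0^2k^2$. Take $G=B(q_+-q_-)m_0/(4\Omega)$. By Chebyshev's inequality, the event in property 2 fails with probability at most $C\Omega^2k^2/B$. Since $\Omega^2\le e^{0.3k}\le\sqrt{100B}$, this is below $0.01$ for large $B$.

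Now (13) gives regret at least

$$c\,\frac{S\lambda_1}{N\Omega}\ge c\,\frac S{NL}\exp\big(-C\sqrt{n\underline pL}\big).\tag{16}$$

**Remaining cases.**

- If $S/d$ is bounded by a constant, the second term of $\Delta_C(d)$ is $O(d/N)$, so (14) suffices.
- If $S/d$ is large and $\lambda_1>10^{-4}k$, then $n\underline p\ge cL$. For large $C$, the second term is at most $(S/N)e^{-L}\le d/N$, so (14) suffices again.
- If $S/d$ is large and $N<S/k$, run the second construction with the larger sample size $\lceil S/(k\epsilon_\pi)\rceil$. There $\lambda_1\le400/k$, so its conditions hold and (16) is a positive constant. The same bound applies to learners that use fewer samples.

Choosing the construction with the larger bound proves the theorem. □

### B.7 Proof of Corollary 1

At confidence $0.9$, take $D=\log(10e\,2^d)\asymp d$. By Theorems 2 and 3, both bounds on the sample complexity come from solving $\Delta_\kappa\asymp\varepsilon$ for a constant $\kappa$.

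The first term requires $N\asymp d/\varepsilon^2$. With $y=NL/S$, the second term is $y^{-1}e^{-\kappa\sqrt{\theta y}}$, which decreases in $y$. If $\theta\le\varepsilon$, it reaches a given constant multiple of $\varepsilon$ at $y\asymp1/\varepsilon$. If $\theta>\varepsilon$, put $u=\sqrt{\theta y}$. The equation becomes $u^2e^{\kappa u}\asymp\theta/\varepsilon$, so $u\asymp\log(2+\theta/\varepsilon)$. In both cases,

$$y\asymp\frac{\log^2(2+\theta/\varepsilon)}{\theta+\varepsilon}.$$

For evaluation, the upper bound is Theorem 1. Evaluating all of $\Pi$ to accuracy $\varepsilon$ gives a learner with regret at most $2\varepsilon$, so the lower bound transfers. For a single policy, apply Theorem 3 with $d=1$. If both policies in the class could be evaluated with failure probability $0.1$, comparing the estimates would give a learner with failure probability at most $0.2<1/4$. □
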